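# How Many Moments Can MIND Match? Sharp Consistency Thresholds for Maximum-Entropy Copula Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIND estimator of Kom Samo (2021) estimates a copula entropy, and hence a mutual information, by maximizing entropy subject to sample moments of the ranks. Its consistency theorem does not say how the degree $m$ of these moments may grow with the sample size $n$. We answer this question in every dimension $d\ge2$, without smoothness assumptions. MIND is consistent for all copulas of finite entropy if and only if $m\to\infty$ and $m=O(\log n)$. The bound becomes $m=o(\log n)$ when two or more moments of each marginal are fixed at their uniform values. For bounded copula densities the critical degree is $n^{1/(d+1)}$. For each density bounded away from zero and infinity, a diverging degree gives consistency if and only if $m=o(n^{(2d+1)/(2d(d+1))})$, and we find the order of the error above this threshold. All the convergence results hold almost surely.

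## 1 Introduction

Mutual information is a basic measure of dependence in statistics and machine learning. It is commonly estimated with nearest neighbors (Kraskov et al., 2004), partitions (Darbellay and Vajda, 1999) or variational bounds (Belghazi et al., 2018). Because it is a functional of the copula, it is natural to estimate it from ranks, as Pál et al. (2010) did for Rényi information.

The MIND estimator (Kom Samo, 2021) averages a vector of statistics over the ranks and returns the largest entropy compatible with these averages. The statistics proposed there are the polynomials of degree $m$. The main theorem of that paper, Theorem 4.1(B), asserts convergence to the true copula entropy jointly in $m$ and $n$. Its proof lets $n\to\infty$ first and $m\to\infty$ afterwards, so it does not validate any particular sequence $m=m_n$.

Other work on maximum entropy leaves this question open. Borwein and Lewis (1991) treat exact moments, as do Serra et al. (2024), who adapt MIND to rate-distortion problems. The closest result for sample moments is due to Barron and Sheu (1991), with a multivariate extension by Wu (2010). They obtain Kullback–Leibler rates for the fitted density, given i.i.d. observations and a smooth, bounded log-density. For polynomials, Barron and Sheu require $m^3=o(n)$, and in $d$ dimensions their argument needs $m^{3d}=o(n)$. Ranks are not independent, and copula densities often vanish or are unbounded.

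We give necessary and sufficient conditions, apart from one boundary case. Below, $k$ is the number of moments of each marginal that are fixed at their uniform values, and $m\to\infty$.

| Copulas | Sufficient | Necessary |
|---|---|---|
| all with finite entropy, $k=1$ | $m=O(\log n)$ | the same |
| all with finite entropy, $k\ge2$ | $m=o(\log n)$ | the same |
| all with an $L^p$ density, $p>\frac d{d-1}$, $k=1$ | $m=o(n^{1/(d+1)})$ | $m=O(n^{1/(d+1)})$ |
| any one with a bounded log-density, $k=1$ | $m=o(n^{(2d+1)/(2d(d+1))})$ | the same |

In particular, the unrestricted joint limit is false. For $d=2$ the last threshold is $n^{5/12}$, whereas the classical argument stops at $n^{1/6}$.

Section 2 defines the estimator and Section 3 states the results. Section 4 draws the consequences for mutual information, and Section 5 gives two examples. Proofs are in the appendix.

## 2 Background

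Let $z_1,z_2,\dots$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with continuous marginals. Applying the marginal cdfs gives points $u_i\in[0,1]^d$ whose law $P$ is the **copula distribution**. We write $c$ for its density when there is one. The **rank points** are $\hat u_i=\mathrm{rg}(z_i)/(n+1)$, where ranks are taken coordinatewise among $z_1,\dots,z_n$. The empirical measures of the $u_i$ and of the $\hat u_i$ are $P_n$ and $\hat P$.

We write $Qf=\int f\,dQ$. The symbol $|\cdot|$ denotes the Lebesgue measure of a set or the maximum norm of a vector. The supremum norm on $S$ is $\|\cdot\|_S$, and the default domain is $[0,1]^d$. With $U$ the uniform distribution, put
$$D(Q)=KL(Q\,\|\,U)\in[0,\infty].$$
The copula entropy is $-D(P)$. When $d=2$, $D(P)$ is the mutual information between the two coordinates.

Let $\Pi_m$ be the space of polynomials of total degree at most $m$.

**Definition 2.1.** Let $m\ge k\ge1$. Define a linear functional $L$ on $\Pi_m$ as follows. It sends the $a$-th power of any single coordinate to $1/(1+a)$ for $1\le a\le k$, and it agrees with $\hat P$ on every other monomial. The **MIND estimator** of $D(P)$ is
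$$\hat D=\inf\{D(Q):Qf=Lf\text{ for all }f\in\Pi_m\},$$
where $Q$ ranges over probability measures on $[0,1]^d$ and $\inf\emptyset=\infty$.

In the notation of Kom Samo (2021), this is $-h_{\mathrm{AM}}(u;\phi_m^k,\hat\beta_{m,n})$ with polynomial statistics. It is nondecreasing in $m$. When $k=1$ we have $L=\hat P$, because each coordinate of the rank points has mean $1/2$.

The minimal value of $D$ is a convex, lower semicontinuous function of the prescribed moments, with conjugate $f\mapsto\log\int e^f$. The Fenchel–Moreau theorem therefore gives
$$\hat D=\sup_{f\in\mathcal F}Lf,\qquad \mathcal F=\Big\{f\in\Pi_m:\int e^f=1,\ Lf\ge0\Big\}.\tag{1}$$

Throughout, $d$ and $k$ are fixed and $m=m_n$ is deterministic. "Eventually" means almost surely for all large $n$. Unless stated otherwise, $C$ and $\kappa$ are positive constants that may depend on $P$ and on the fixed parameters, and may change from line to line.

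## 3 Consistency Thresholds

### 3.1 Motivation and Roadmap

We first explain informally where the thresholds come from. By (1), MIND maximizes an average log-likelihood. A thin peak of $f$ of height $t$ that passes through $s$ rank points adds about $st/n$ to the estimate. Such peaks arise in three ways.

1. A copula of finite entropy can put nearly $n/\log n$ rank points exactly on a hyperplane. A peak of height about $m$ then adds nearly $m/\log n$.
2. A bounded density can leave about $m^d$ points in an otherwise empty region. One hypersurface of degree about $m$ contains them all, which adds $m^{d+1}/n$.
3. Polynomials resolve finer scales near the corners of the cube. With $\ell=m^2n^{-1/d}$, about $\ell^d$ points near a corner can be given height $\ell$, even under independence. This adds $\ell^{d+1}/n$.

The theorems below show that these three effects determine the thresholds.

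### 3.2 Main Results

**Theorem 3.1 (Finite entropy).** *The following are equivalent.*

1. *$\hat D\to D(P)$ almost surely for every copula with $D(P)<\infty$.*
2. *$\hat D\to D(P)$ in probability for every such copula.*
3. *$m_n\to\infty$, and $m_n=O(\log n)$ if $k=1$, or $m_n=o(\log n)$ if $k\ge2$.*

*Under condition 3, $\hat D\to\infty$ almost surely whenever $D(P)=\infty$. If the growth bound in condition 3 fails, some copula with $D(P)<\infty$ has $\limsup\hat D=\infty$ almost surely. For $k\ge2$, this copula can be taken to have a bounded density.*

See Appendix B.4 for the proof. When $k=1$, more integrability allows much higher degrees.

**Theorem 3.2 ($L^p$ densities).** *Let $k=1$.*

1. *If $m_n\to\infty$, $m_n=o(n^{1/(d+1)})$ and $c\in L^p$ for some $p>d/(d-1)$, then $\hat D\to D(P)$ almost surely.*
2. *If $m_n/n^{1/(d+1)}$ is unbounded, there is a copula with $c\le2$ for which $\hat D\to\infty$ almost surely along a deterministic subsequence.*

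The proof is in Appendix B.5. The next result, proved in Appendix B.6, applies to each individual copula in its class.

**Theorem 3.3 (Bounded log-densities).** *Let $k=1$, $m_n\to\infty$ and $1/B\le c\le B$. Put*
$$a_d=\frac{2d+1}{2d(d+1)},\qquad \Lambda_n=\Big(\frac{m_n}{n^{a_d}}\Big)^{2d+2}.$$
*Then $\hat D\to D(P)$, almost surely or in probability, if and only if $m_n=o(n^{a_d})$. Moreover, if $m_n\le n^a$ for some $a<1/d$ and all large $n$, then almost surely*
$$\kappa\Lambda_n-o(1)\le\hat D-D(P)\le C\Lambda_n+o(1).\tag{2}$$

### 3.3 Peaks and Overfitting

Three lemmas carry the proofs. The first says that in the limit MIND can only err upwards.

**Lemma 3.1.** *If $m_n\to\infty$, then $\liminf\hat D\ge D(P)$ almost surely, for every copula.*

The second says that any such error comes from peaks higher than a multiple of $\log n$.

**Lemma 3.2.** *Let $D(P)<\infty$ and $m\le n^a$ for large $n$, with $a<1/d$. If $k\ge2$, assume also that $m=o(\log n)$. Eventually, every $f\in\mathcal F$ satisfies $\max f\le Cm$ and $\hat P|f|\le Cm$. For each $H\ge1$, almost surely,*
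$$\hat D\le D(P)+\sup_{f\in\mathcal F}\hat P(f-H\log n)_++o(1).\tag{3}$$

The third forces every feasible distribution to concentrate on a very small set. Let $x_0\in[0,1]^d$, and suppose that $S=\{u\in[0,1]^d:|u-x_0|\le r\}$ is a cube. A **window** of degree $b\ge1$ for $S$ is a polynomial $w_0\in\Pi_b$ such that
$$0\le w_0\le1\ \text{ on }[0,1]^d,\qquad w_0(u)\le\frac r{50|u-x_0|}\ \text{ on }[0,1]^d\setminus S.$$
Partition $S$ into $\ell^d$ equal cubic cells. A cell $q$ is **inner** if its concentric triple $3q$ lies in $S\cap\{w_0\ge7/8\}$.

**Lemma 3.3.** *For each $\gamma\in(0,1)$ there is a constant $A=A(d,\gamma)$ with the following property. Let $\ell\ge\max(A,\log n)$ and $m\ge Ab\ell$. Suppose that $S$ contains at most $\ell^d$ rank points, and that at least $\gamma\ell^d$ inner cells contain a rank point. Then there is a set $Z$ such that*
$$|Z|\le e^{-2\ell}\qquad\text{and}\qquad Q(Z)\ge\frac{\gamma\ell^d}{10n}$$
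*for every probability measure $Q$ on $[0,1]^d$ that agrees with $\hat P$ on $\Pi_m$.*

The three lemmas are proved in Appendices B.1, B.2 and B.3.

## 4 Estimation

### 4.1 Choice of $k$ and $m$

Let $z=(x,y)$ have total dimension $d$ and finite copula entropy. MIND estimates $I(y;x)$ by $\hat I=\hat D_{x,y}-\hat D_x-\hat D_y$, where the term of a scalar block is set to zero.

**Corollary 4.1.** *We have $\hat I\to I(y;x)$ almost surely under the sufficient conditions of Theorem 3.1, of Theorem 3.2 with $p>2$, or of Theorem 3.3. For scalar $x$ and $y$, the necessary conditions apply as well.*

Indeed, each assumption on the copula passes to subvectors, and the thresholds do not increase with the dimension. In the scalar case $\hat I=\hat D$.

The results favor $k=1$. Fixing the second marginal moments changes the constraints by only $O(1/n)$. Over bounded densities, it nevertheless lowers the critical degree from $n^{1/(d+1)}$ to $\log n$.

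### 4.2 Removing the Restriction on $m$

An unrestricted joint limit can be recovered by estimating the moments differently. Spread the mass of the $i$-th observation uniformly over the box $(\mathrm{rg}(z_i)-[0,1]^d)/n$. Then average the resulting density on each of $K^d$ equal cubes, where $K=\lfloor n^{1/(3d)}\rfloor$. This gives a checkerboard copula $\tilde P$. Let $\tilde D$ be the MIND estimator with $\tilde P$ in place of $\hat P$.

**Proposition 4.1.** *For every copula, every $k$ and every sequence $m_n\to\infty$, we have $\tilde D\to D(P)$ almost surely.*

The proof, in Appendix B.7, is an elementary comparison with the classical histogram estimator.

## 5 Applications

### 5.1 Counting Parameters Is Misleading

Let $x$ and $y$ be independent scalars, and take $k=1$ and $m=\lfloor n^{0.45}\rfloor$. There are only $O(n^{0.9})$ parameters, and the true mutual information is zero. Yet by (2) the estimate is almost surely of order $n^{0.2}$.

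### 5.2 Gaussian Pairs

Consider the bivariate Gaussian copula with correlation matrix $\Sigma$ and correlation $0<|\rho|<1$. Its density is in $L^p$ exactly when $I+p(\Sigma^{-1}-I)$ is positive definite, that is, when $p<1+1/|\rho|$. This range always contains some $p>2$. Hence, with $k=1$, every diverging $m_n=o(n^{1/3})$ gives a strongly consistent estimator, although the log-density is unbounded above and below.

## 6 Conclusion

We have determined exactly which degree sequences make polynomial MIND consistent over all copulas of finite entropy. For $k=1$, we have also found the exact threshold at each copula with a bounded log-density, and the critical order for $L^p$ densities. Two cases remain open: the boundary case of Theorem 3.2, where $0<\limsup m_n/n^{1/(d+1)}<\infty$, and the analogue of Theorem 3.3 for $k\ge2$.

## Appendix A. Further Details

We use the following standard facts.

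**(F1) Donsker–Varadhan formula.** We have $D(Q)=\sup_f(Qf-\log\int e^f)$. The supremum may be taken over bounded measurable functions or over polynomials. Taking $f=\log(1/|Z|)\,1_Z$ gives
$$D(Q)\ge Q(Z)\log(1/|Z|)-\log2.\tag{4}$$

**(F2) Polynomial inequalities.** Let $f\in\Pi_m$, and let $S$ be a box with sides at least $\rho$.

- Markov: $\|\partial_jf\|_S\le2m^2\|f\|_S/\rho$.
- Remez (Brudnyi and Ganzburg, 1973): $\|f\|_S\le(4d|S|/|E|)^m\|f\|_E$ for measurable $E\subset S$.
- Chebyshev: in one variable, $|f(x)|\le(|x|+\sqrt{x^2-1})^m\|f\|_{[-1,1]}$ for $|x|\ge1$.
- Bernstein: a trigonometric polynomial $G$ of degree $m$ satisfies $\|G'\|_{\mathbb R}\le m\|G\|_{\mathbb R}$.
- Jackson: every 1-Lipschitz function on $[0,1]^d$ is uniformly within $C_d/m$ of an element of $\Pi_m$.

**(F3) Tubes** (Wongkew, 1993). For nonzero $f\in\Pi_m$, the points of $[0,1]^d$ within distance $\delta$ of a zero of $f$ in $[0,1]^d$ have measure at most $C_dm\delta$.

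**(F4) VC bounds** (Dudley, 1978; Blumer et al., 1989). Let $f$ range over a function space of dimension $V$. The sets $\{f>0\}$ cut at most $(es/V)^V$ subsets from $s\ge V$ points. With probability at least $1-\delta$, an i.i.d. sample of size at least $C_\alpha(V+\log(1/\delta))$ meets every such set of probability at least $\alpha$.

**(F5) Cartan's estimate** (Levin, 1964, Ch. I, Theorem 11). Let $F$ be entire with $F(0)\ne0$, and suppose $|F|\le e^\nu|F(0)|$ on $\{|z|\le2e\}$, where $\nu>0$. Then, with $C$ absolute,
$$|\{s\in[0,1]:|F(s)|\le e^{-t}|F(0)|\}|\le Ce^{-t/\nu}.$$

**(F6) Displacement of ranks.** Put $\theta(v)=\arcsin\sqrt v$ and $\delta_n=C\sqrt{\log n/n}$, for a large absolute constant $C$. With probability at least $1-dn^{-2}$,
$$\max_{i,j}|\theta(\hat u_{ij})-\theta(u_{ij})|\le\delta_n.$$
On this event, $v$, $\sqrt v$ and $\sqrt{1-v}$ also change by at most $\delta_n$ when $u_{ij}$ is replaced by $\hat u_{ij}$.

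To verify (F6), condition on $u_{ij}=v$. The rank minus one is then $\mathrm{Bin}(n-1,v)$. Bernstein's tail bound gives $|\hat u_{ij}-v|\le C(\sqrt{v(1-v)\log n/n}+\log n/n)$ with probability at least $1-n^{-3}$. So the point $(\sqrt v,\sqrt{1-v})$ of the unit circle moves by $O(\sqrt{\log n/n})$.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

By (F6) and the strong law, almost surely $Lf\to Pf$ for every fixed polynomial $f$. Once $m\ge\deg f$, we have $\hat D\ge Lf-\log\int e^f$. Let $n\to\infty$ and apply (F1). ∎

### B.2 Proof of Lemma 3.2

Let $\mathcal A$ be the family of sets $\{f>0\}\cap[0,1]^d$ with $f\in\Pi_m$. We need two estimates on this family, under the assumptions of Lemma 3.2.

**Lemma B.1.** *Almost surely, $\sup_{E\in\mathcal A}|\hat P(E)-P(E)|\to0$.*

*Proof.* Partition $[0,1]^d$ into $K^d$ equal cubes $q$, where $K=\lceil n^{a'}\rceil$ and $a<a'<1/d$. Hoeffding's inequality, with a union bound over the $2^{K^d}=e^{o(n)}$ unions of cubes, gives $\sum_q|P_n(q)-P(q)|\to0$ almost surely.

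The points within $\delta_n$ of a cube boundary have $P$-mass $O(K\delta_n)=o(1)$. By Hoeffding's inequality their $P_n$-mass also tends to zero. Hence $\sum_q|\hat P(q)-P(q)|\to0$, by (F6).

By (F3), the cubes that meet both $E$ and its complement have total volume $O(m/K)=o(1)$. Since $P$ has a density, their $P$-mass tends to zero uniformly in $E$. ∎

**Lemma B.2.** *Fix $\eta\in(0,1/2]$. Eventually, for all $E\in\mathcal A$ and $B\in\{1,\dots,n\}$,*
$$\hat P(E)\le P_n(c>B)+CB\Big(|E|+\frac mn\Big)^{1-\eta}+C\,\frac{m^d+\log n}n.$$

*Proof.* Let $\mu$ be the uniform distribution on the lattice $\{1/(n+1),\dots,n/(n+1)\}^d$.

*Step 1: comparison with independent lattice points.* We claim that for any lattice points $x_1,\dots,x_s$ with $s\le n$,
$$\Pr\big(\hat u_i=x_i\text{ and }c(u_i)\le B\text{ for all }i\le s\big)\le(ed^dB)^sn^{-ds}.\tag{5}$$
Condition on $u_{s+1},\dots,u_n$. The conditional probability is at most $B^s\prod_jV_j$, where $V_j$ is the volume of the set of $(u_{1j},\dots,u_{sj})$ that produce the prescribed ranks in coordinate $j$.

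We may assume that these ranks are distinct. They fix the order of the $s$ values, and the number $s_t$ of them that fall in the $t$-th gap of the other $n-s$ values. Thus $V_j=\prod_t\Delta_t^{s_t}/s_t!$, where the gap lengths $\Delta_t$ have the Dirichlet$(1,\dots,1)$ law. Therefore
$$\mathbb EV_j^d=\frac{(n-s)!}{(n-s+ds)!}\prod_t\frac{(ds_t)!}{(s_t!)^d}\le e^sn^{-ds}d^{ds},$$
where we used $n!/(n-s)!\ge(n/e)^s$. Hölder's inequality gives (5).

*Step 2: independent points.* We use the symmetrization of Vapnik and Chervonenkis (1971). Let $N=\dim\Pi_m$, and let $s\ge N/\eta$ and $R\ge1$ be integers. Draw $Rs$ independent points from $\mu$. Let $\pi$ be the probability that the first $s$ of them lie in a common $E\in\mathcal A$ with $\mu(E)\le1/R$.

On this event, choose such an $E$ from the first $s$ points. With conditional probability at least $1/2$, it contains at most $2s$ of the others. By (F4), $\mathcal A$ cuts at most $(eRs/N)^N\le e^sR^N$ subsets from the whole sample. Under a uniformly random relabeling, a given subset of size at most $3s$ contains the first $s$ labels with probability at most $\binom{3s}s/\binom{Rs}s\le(8/R)^s$. Hence
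$$\pi\le2(8e)^sR^{N-s}\le(CR^{\eta-1})^s.$$

*Step 3: rank points.* Consider the event that some $E\in\mathcal A$ with $\mu(E)\le1/R$ contains $s$ rank points $\hat u_i$ having $c(u_i)\le B$. By Steps 1 and 2, its probability is at most
$$\binom ns(CBR^{\eta-1})^s\le(C_1BnR^{\eta-1}/s)^s.$$
Take $s=\lceil eC_1BnR^{\eta-1}+N/\eta+4\log n\rceil$. The probability is then at most $n^{-4}$, and it is zero if $s>n$. By the Borel–Cantelli lemma, eventually none of these events occurs for $B,R\le n$.

On each line parallel to an axis, $E$ is a union of at most $m+1$ intervals. Replacing the lattice measure by Lebesgue measure one coordinate at a time gives $\mu(E)\le|E|+4dm/n$. The lemma follows on taking $R=\lfloor1/\min(1,|E|+4dm/n)\rfloor$. ∎

**Height of the peaks.** Let $f\in\mathcal F$, and let $S\subset[0,1]^d$ be a box with sides at least $1/2$. By Markov's inequality in (F2), $f\ge\max_Sf-1$ on a cube of side $[4dm^2(1+\|f\|_S)]^{-1}$. Since $\int e^f=1$,
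$$\max_Sf\le1+d\log\big(4dm^2(1+\|f\|_S)\big).\tag{6}$$

The set $\{|f|\le2\hat P|f|\}$ has $\hat P$-mass at least $1/2$. By Lemma B.1, eventually it has $P$-mass at least $1/3$ for every $f$. Its volume is then at least some $\kappa=\kappa(P)$, and the Remez inequality gives
$$\|f\|\le C^m\hat P|f|.\tag{7}$$

We next show that eventually
$$|Lf-\hat Pf|\le n^{-1/2}\hat P|f|.\tag{8}$$
This is trivial for $k=1$. For $k\ge2$, each fixed moment differs from its value under $\hat P$ by $O(1/n)$. By Markov's inequality, the corresponding coefficient of $f$ is $O(m^{2k}\|f\|)$. So (8) follows from (7) and $m=o(\log n)$.

Put $M=\max f\ge0$. From $Lf\ge0$ and (8),
$$\hat P|f|=2\hat Pf_+-\hat Pf\le2M+n^{-1/2}\hat P|f|,$$
so $\hat P|f|\le4M$. Now (6) and (7) give $M\le Cm+d\log(1+M)$, whence $M\le Cm$. This proves the first assertion of the lemma. It also shows that $Lf-\hat Pf\to0$ uniformly on $\mathcal F$.

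**Proof of (3).** It remains to bound $\hat P\min(f,H\log n)$. Fix a positive integer $T$ and put $f_T=\max(-T,\min(f,T))$. Integrating Lemma B.1 over the level sets of $f$ and using (F1), we get, uniformly on $\mathcal F$,
$$\hat Pf_T=Pf_T+o(1)\le D(P)+\log(1+e^{-T})+o(1).$$

For $T\le t\le\frac12\log n$, both $|\{f>t\}|$ and $m/n$ are at most $e^{-t}$. Lemma B.2 with $\eta=1/2$ and $B=\lceil e^{t/4}\rceil$ gives
$$\hat P(f>t)\le P_n(4\log c>t)+Ce^{-t/4}+C(m^d+\log n)/n.$$
The left side is nonincreasing in $t$. For large $n$ we therefore have
$$\int_T^{H\log n}\hat P(f>t)\,dt\le3H\int_T^{\frac12\log n}\hat P(f>t)\,dt\le3H\big[P(4\log c-T)_++Ce^{-T/4}\big]+o(1).$$
The last step uses the strong law, which applies because $D(P)<\infty$.

The quantity $\hat P\min(f,H\log n)$ is at most $\hat Pf_T$ plus the leftmost integral. Letting $n\to\infty$ and then $T\to\infty$ proves (3). ∎

### B.3 Proof of Lemma 3.3

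We first show that a polynomial of degree $\ell$ has very thin sublevel sets in most cells of side $1/\ell$. The idea that such a polynomial has bounded growth on most cells is due to Donnelly and Fefferman (1988). We prove the form we need.

**Lemma B.3.** *Let $g$ have degree at most $\ell$ in each variable, with $\|g\|=1$. Partition $[0,1]^d$ into $\ell^d$ equal cells. For each $\gamma\in(0,1)$ there is $A_1=A_1(d,\gamma)$ such that all but at most $\gamma\ell^d$ cells $q$ satisfy*
$$|\{u\in3q:|g(u)|\le e^{-A_1\ell}\}|\le e^{-2\ell}|q|.$$

*Proof.* Let $\rho=4e/\ell$. On $\mathbb C^d$, define $v_0=\log|g|$ and
$$v_j(z)=\max_{\omega\in\mathbb C,\,|\omega|\le\rho}v_{j-1}(z+\omega e_j),\qquad j=1,\dots,d,$$
where $e_j$ is the $j$-th basis vector.

Fix real values of all coordinates but the $j$-th. For almost every such choice, $v_{j-1}$ is a subharmonic function $v\not\equiv-\infty$ of the remaining variable, with $v(z)\le\ell\log^+|z|+O(1)$. The Riesz–Hadamard representation (Hayman and Kennedy, 1976, §4.2) gives a positive measure $\sigma$ of mass at most $\ell$ such that, whenever $v(x)>-\infty$,
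$$v(x+\omega)-v(x)=\int\log\frac{|x+\omega-\zeta|}{|x-\zeta|}\,d\sigma(\zeta).$$

For real $x$ and $\zeta=\xi+i\beta$, put $W=(x-\xi)^2+(|\beta|+\rho)^2$. If $|\omega|\le\rho$, then $|x+\omega-\zeta|^2\le W+2(x-\xi)\operatorname{Re}\omega+\rho^2$. Using $\log(1+t)\le t$, we obtain
$$\max_{|\omega|\le\rho}v(x+\omega)-v(x)\le\int\Big(\frac12\log\frac W{|x-\zeta|^2}+\frac{\rho^2}{2W}\Big)d\sigma+\rho\Big|\int\frac{x-\xi}W\,d\sigma\Big|.$$

The first integrand is nonnegative, and its integral over $x\in\mathbb R$ is at most $3\pi\rho/2$. The last integral is the Hilbert transform of $x\mapsto\int(|\beta|+\rho)W^{-1}d\sigma$, a function of $L^1$ norm at most $\pi\ell$. The Hilbert transform is of weak type $(1,1)$, and $\rho\ell=4e$. By Fubini's theorem,
$$|\{x\in[0,1]^d:v_j(x)-v_{j-1}(x)>t\}|\le C/t,$$
with $C$ absolute.

Summing over $j$, we find $\nu=\nu(d,\gamma)$ such that $v_d\le v_0+\nu$ outside a set of measure at most $\gamma/2$. By the Remez inequality, $|g|\ge e^{-C_2\ell}$ outside another set of measure at most $\gamma/2$, where $C_2=d\log(8d/\gamma)$. So all but at most $\gamma\ell^d$ cells $q$ contain a point $x$ at which both inequalities hold.

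For such a point, apply (F5) to $z\mapsto g(x+zy)$ for each $y\in\mathbb R^d$ with $|y|=2/\ell$. The segments $[x,x+y]$ cover $3q$. Integrating over them bounds the measure in the lemma by $C_d|q|e^{-(A_1-C_2)\ell/\nu}$. It suffices to take $A_1$ large. ∎

**The set $Z$.** Since $(\ell+1)^d>\ell^d$, some polynomial $g$ of degree at most $\ell$ in each variable vanishes at all rank points in $S$ and has $\|g\|_S=1$. Apply Lemma B.3, rescaled to $S$, with $\gamma/2$ in place of $\gamma$. At least $\gamma\ell^d/2$ occupied inner cells satisfy its conclusion; call them *selected*. Let $\Omega$ be the union of their triples, and put
$$Z=\Omega\cap\{|g|\le e^{-A_1\ell}\}.$$
Then $|Z|\le e^{-2\ell}$.

**A cutoff.** Let $p=A_2\ell$, where $A_2=A_2(d,\gamma)\ge\max(2d,2A_1+2)$ is a large integer. Put
$$w=\sum_{j=p}^{2p}\binom{2p}jw_0^j(1-w_0)^{2p-j}\in\Pi_{2pb}.$$
This is a binomial tail probability. On $[0,1]^d$ it satisfies $0\le w\le1$, $w\le(4w_0)^p$ and $1-w\le(4(1-w_0))^p$. In particular, $w\ge1/2$ on $\Omega$.

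For $f\in\Pi_p$ and $u\in[0,1]^d\setminus S$, Chebyshev's inequality on the segment from $x_0$ to $u$ gives $|f(u)|\le(4|u-x_0|/r)^p\|f\|_S$. Since $16/50<1/e$,
$$|f|w\le e^{-p}\|f\|_S\quad\text{on }[0,1]^d\setminus S.\tag{9}$$
We take $A\ge3A_2$, so that $fw\in\Pi_m$ for all $f\in\Pi_p$.

**The mass of $Z$.** Choose a $[0,1]$-valued function $\chi$ that equals $1$ on the selected cells, vanishes off $\Omega$, and is $\ell$-Lipschitz once $S$ is rescaled to the unit cube. For $A_2$ large, Jackson's theorem gives $f\in\Pi_p$ with $\chi-\gamma/8\le f\le\chi$ on $S$. By (9),
$$Q(\Omega)+e^{-p}\ge Q(fw)=\hat P(fw)\ge\frac1n\Big(\frac{\gamma\ell^d}4-\frac{\gamma\ell^d}8\Big)-e^{-p}.$$
Applying (9) to $g^2$ gives $Q(g^2w)=\hat P(g^2w)\le e^{-p}$. Hence $Q(\Omega\setminus Z)\le2e^{2A_1\ell-p}\le2e^{-2\ell}$.

Altogether, $Q(Z)\ge\gamma\ell^d/(8n)-4e^{-2\ell}$. Since $e^{-2\ell}\le1/n$ and $\ell\ge A$, this is at least $\gamma\ell^d/(10n)$ when $A$ is large. ∎

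**Checking the hypotheses.** We will apply Lemma 3.3 twice, through the following criterion. Let $S^+$ be defined like $S$, with radius $2r$. Suppose that for some $\kappa\in(0,1)$:

- (a) $P(S^+)\le\ell^d/(2n)$;
- (b) there are at least $\kappa\ell^d$ inner cells, and the concentric half-size copy of each has $P$-mass at least $\kappa/n$;
- (c) $|\hat u_i-u_i|<r/(4\ell)$ whenever $u_i$ or $\hat u_i$ lies in $S$.

Put $\gamma=\kappa(1-e^{-\kappa})/2$. Chernoff bounds apply to occupancy counts by negative association (Dubhashi and Ranjan, 1998). So by (a) and (b), outside an event of probability at most $2e^{-\gamma\ell^d/6}$, the set $S^+$ contains at most $\ell^d$ of the $u_i$, and at least $\gamma\ell^d$ of the half-size cells are occupied. Under (c), both counting hypotheses of Lemma 3.3 then hold.

### B.4 Proof of Theorem 3.1

**Sufficiency.** Assume condition 3 and $D(P)<\infty$. By Lemma 3.2, there is a constant $H$ such that eventually $\max f\le H\log n$ for all $f\in\mathcal F$. The supremum in (3) is then zero, and Lemma 3.1 gives condition 1. Lemma 3.1 also covers the case $D(P)=\infty$. Condition 1 clearly implies condition 2.

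**Necessity of $m_n\to\infty$.** Suppose that $m_n=m$ along a subsequence. Let $c(u)=1+\lambda(u_1)\lambda(u_2)$, where $\lambda$ is the shifted Legendre polynomial of degree $m+1$. Here and in the constructions below, subscripts on the argument $u$ denote coordinates.

The measures $P$ and $U$ agree on $\Pi_m$. Write $Lf=\int fh_n$ with $h_n\in\Pi_m$. Along the subsequence, $h_n\to1$ uniformly, almost surely. Thus $h_n$ is eventually a feasible density, and $\hat D\to0<D(P)$.

**Necessity for $k\ge2$.** Suppose that $m_n\ge\beta\log n$ along a subsequence, for some $\beta>0$. Fix an integer $K>2e^{4/\beta}$. Let the first two coordinates be uniform on the $K$ antidiagonal squares of side $1/K$, and let the others be independent uniforms. Eventually $|1-u_1-u_2|\le2/K$ at every rank point.

Put $p=\lfloor(\beta/4)\log n\rfloor$. Let $\varphi$ be the Taylor polynomial of degree $k$ at zero of $(1-t)^{-p}\sqrt{1-t^2}$. It satisfies $\|\varphi\|_{[0,1]}\le Cp^k$. For large $n$ in the subsequence, the nonnegative polynomial
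$$g(u)=(1-u_1-u_2)^{2p}\varphi(u_1)^2\varphi(u_2)^2$$
belongs to $\Pi_m$.

On each of the first two coordinate axes, $g=1-t^2+O(t^{k+1})$. On the other axes, $g=1$. Moreover $1/3-\hat P(u_j^2)=1/(6(n+1))$. Hence eventually
$$Lg=\hat Pg-\frac1{3(n+1)}\le Cp^{4k}(2/K)^{2p}-\frac1{3(n+1)}<0.$$
No probability measure is feasible, so $\hat D=\infty$ for all large $n$ in the subsequence.

**A family of copulas.** Let $c_0\ge0$ be a function on $[0,\frac12]^2$ with marginal densities $c_1,c_2\le1$ and total mass $\bar c$. Define
$$c(u)=\begin{cases}c_0(u_1,u_2),&u_1,u_2\le\frac12,\\ 2(1-c_1(u_1)),&u_1\le\frac12<u_2,\\ 2(1-c_2(u_2)),&u_2\le\frac12<u_1,\\ 4\bar c,&u_1,u_2>\frac12.\end{cases}\tag{10}$$
This is a copula density on $[0,1]^d$, and it is at most $2$ in the last three cases. For $j\ge1$, let $I_j=[2^{-j-1},2^{-j})$, let $t_j$ be its midpoint, and let $r_j=|I_j|/8$.

**Necessity for $k=1$.** Suppose that $m_n/\log n$ is unbounded. We will choose integers $3\le n_1<n_2<\cdots$. Let $J_j$ be the interval of length $\epsilon_j=r_j/\log n_j$ centered at $t_j$. Split it into $n_j^3$ equal intervals $J$, and put $c_0=1/|J|$ on each square $J\times J$. Put $c_0=0$ elsewhere. The copula (10) satisfies
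$$D(P)\le\log2+\sum_j\epsilon_j\log(n_j^3/\epsilon_j)\le\log2+\sum_j(3r_j+\sqrt{r_j})<\infty.$$

Fix $j$ and take $n=n_j$. We work in the first two coordinates and put $x_0=(t_j,t_j)$. The following events have probability tending to one as $n_j\to\infty$, uniformly in the other $n_i$:

- at least $n\epsilon_j/2$ sample points lie in $J_j^2$;
- no two of these lie in the same small square;
- every rank point is within $r_j/2$ of its sample point.

Assume that all three occur. By (10), almost surely a sample point with either coordinate in $J_j$ lies in $J_j^2$. The points of $J_j^2$ therefore have consecutive ranks in both coordinates, in the same order. Their rank points lie within $r_j$ of $x_0$, on a line $g(u):=u_1-u_2-\beta=0$ with $|\beta|\le1$. All other rank points are at distance at least $3r_j$ from $x_0$.

By the Weierstrass theorem, there is a polynomial $w\ge0$ on the unit square, depending only on $j$, with $w\ge1$ where $|u-x_0|\le2r_j$ and $w\le1/e$ where $|u-x_0|\ge3r_j$. Put $p=\lfloor(m-2)/\deg w\rfloor$. Every feasible $Q$ satisfies
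$$Q(g^2w^p)=\hat P(g^2w^p)\le4e^{-p}.$$
Applying Jackson's theorem to a Lipschitz cutoff also gives $Q(|u-x_0|\le2r_j)\ge\epsilon_j/2-C_j/m$, where $C_j$ depends only on $j$.

The strip $Z=\{|g|\le e^{-p/4}\}$ has volume at most $2e^{-p/4}$. When $m/\log n$ is large enough,
$$Q(Z)\ge\epsilon_j/2-C_j/m-4e^{-p/2}\ge\epsilon_j/4.$$
By (4),
$$\hat D\ge\frac{r_j}{4\log n}\Big(\frac p4-\log2\Big)-\log2.$$
Since $m_n/\log n$ is unbounded, we can choose $n_j$ so that $\hat D\ge j$ with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, $\hat D\to\infty$ almost surely along $(n_j)$. ∎

### B.5 Proof of Theorem 3.2

**Part 1.** We may assume that $p<\infty$. Put
$$\rho=n^{-d/(d+1)},\qquad B=\lceil\rho^{-1/p}\rceil,\qquad \eta=\min\Big(\frac12,\,1-\frac1p-\frac1d\Big)>0.$$
For large $n$ and $f\in\mathcal F$, we have $|\{f>\log n\}|+m/n\le\rho$. By the strong law,
$$P_n(c>B)\le B^{1-p}P_nc^{p-1}=O(\rho^{1-1/p}).$$
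Lemma B.2 then gives, uniformly on $\mathcal F$,
$$\hat P(f>\log n)=O(\rho^{1/d})=O(n^{-1/(d+1)}).$$
Since $\max f\le Cm=o(n^{1/(d+1)})$, the supremum in (3) tends to zero for $H=1$. Lemma 3.1 completes the proof.

**Part 2.** In (10), take $c_0=\epsilon_j\le1$ on $I_j^2$ and $c_0=0$ elsewhere, so that $c\le2$. Fix $j$, and let $S$ have center $(t_j,\dots,t_j)$ and radius $r_j$. By the Weierstrass theorem, $S$ has a window of some degree $b_j$ that is at least $7/8$ on the concentric half-size cube.

For $n=n_j$, define $\ell$ and $\epsilon_j$ by
$$\ell=\lceil jn^{1/(d+1)}\rceil,\qquad \epsilon_j(4r_j)^d=\ell^d/(2n).$$
For large $n_j$ we have $\epsilon_j\le1$, and conditions (a) and (b) of Appendix B.3 hold with $\kappa=4^{-d}/2$. Condition (c) holds on the event in (F6), because $\ell\delta_n\to0$. The resulting constants $\gamma$ and $A$ depend only on $d$.

By assumption, there are arbitrarily large $n$ with $m_n\ge Ab_j\ell$. By Lemma 3.3 and (4), we can therefore choose $n_j>n_{j-1}$ so that
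$$\hat D\ge\gamma j^{d+1}/5-\log2$$
with probability at least $1-2^{-j}$, whatever the other $\epsilon_i$ are. The Borel–Cantelli lemma finishes the proof. ∎

### B.6 Proof of Theorem 3.3

It is enough to prove (2). Indeed, (2) gives strong consistency when $m_n=o(n^{a_d})$. Otherwise, apply (2) to $\min(m_n,\lfloor n^{a_d}\rfloor)$. By monotonicity in $m$, $\hat D-D(P)$ is then almost surely bounded away from zero for large $n$ in a deterministic subsequence.

#### The lower bound

By Lemma 3.1, we need only consider those $n$ with $\Lambda_n\ge1/\log n$. For a small constant $\beta>0$, define $\ell$, $r$ and $S$ by
$$\ell=\lfloor\beta m^2n^{-1/d}\rfloor,\qquad B(2r)^d=\ell^d/(2n),\qquad S=[0,r]^d,$$
with $x_0=0$. Then $\ell^{d+1}/n\asymp\Lambda_n$, so $\ell$ grows at least like a power of $n$. Also $r=O(n^{-2(1/d-a)})$.

Let $M=\lceil\sqrt{50/r}\rceil$, and define the Fejér polynomial $\omega$ of degree $M-1$ by
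$$\omega(\sin^2\theta)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2.$$
On $[0,1]$ we have $0\le\omega(t)\le\min(1,1/(M^2t))$. By Markov's inequality, $\omega(t)\ge1-2M^2t$. Hence $w_0(u)=\prod_j\omega(u_j)$ is a window of degree $b\le C_dr^{-1/2}$, and $w_0\ge7/8$ on $[0,\kappa_dr]^d$.

Conditions (a) and (b) of Appendix B.3 therefore hold with a constant $\kappa$ that depends only on $d$ and $B$. By (F6), the displacement in condition (c) is eventually at most
$$2\sqrt r\,\delta_n+\delta_n^2=o(n^{-1/2})=o(r/\ell).$$
Finally, $Ab\ell\le C\sqrt\beta\,m$ with $C=C(d,B)$. We fix $\beta$ so that this is at most $m$.

Lemma 3.3 thus applies eventually. Fix a polynomial $f$ and use $f+\ell1_Z$ in (F1). For every feasible $Q$ and large $n$,
$$D(Q)\ge\hat Pf+\frac{\gamma\ell^{d+1}}{10n}-\log\Big(\int e^f+e^{\|f\|-\ell}\Big).$$
Hence $\liminf(\hat D-\kappa\Lambda_n)\ge Pf-\log\int e^f$, with $\kappa$ independent of $f$. Taking the supremum over $f$ gives the lower bound.

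#### The upper bound

We may assume that $a\ge a_d$. By monotonicity we may also assume that $m\ge n^{a_d}/\log n$, since raising $m$ to this level changes $\Lambda_n$ by $o(1)$. Put
$$s(t)=\sqrt{\min(t,1-t,1/4)},\qquad \epsilon=C_0m^d/n,$$
where $C_0=C_0(d,B)$ is large. Then $\epsilon\to0$, while $m\epsilon$ grows at least like a power of $n$.

The next lemma gives a region on which the rank points control a polynomial. It is a random, multivariate counterpart of the estimates of Coppersmith and Rivlin (1992) and Rakhmanov (2007) for equispaced points. The proof uses the idea behind incomplete polynomials (Lorentz, 1977): a zero of high order keeps the maximum away.

**Lemma B.4.** *Eventually, $|f(x)|\le n\max_i|f(\hat u_i)|$ for all $f\in\Pi_m$ and all $x\in[0,1]^d$ with $\prod_js(x_j)\ge\epsilon$.*

*Proof.* *Step 1: moving the maximum away from the boundary.* For $t\in(0,1)$ there is a polynomial $\pi_t:[0,1]\to[0,1]$ of degree at most $3/\sqrt t$ with $\pi_t(0)=0$ and $\pi_t(t)=1$. To construct it, let $M=\lceil\pi/(2\sqrt t)\rceil$. Take the polynomial that maps $\sin^2\theta$ to $\sin^2M\theta$, and multiply its argument by $\sin^2(\pi/(2M))/t\le1$.

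Put $b_j=\lfloor ms(x_j)\rfloor$. Since $s(x_j)\ge\epsilon$, we have $b_j\ge ms(x_j)/2$. Define
$$g(u)=f(u)\prod_j\pi_{x_j}(u_j)^{b_j}\,\pi_{1-x_j}(1-u_j)^{b_j}.$$
Then $g(x)=f(x)$, $|g|\le|f|$ on the cube, and $g$ has degree at most $7m$ in each variable. We may normalize so that $\|g\|=1$. It then suffices to find a rank point at which $|g|\ge1/n$.

Let $G(\theta)=g(\sin^2\theta_1,\dots,\sin^2\theta_d)$, and choose $\theta^*\in[0,\pi/2]^d$ with $|G(\theta^*)|=1$. By Bernstein's inequality, the partial derivatives of $G$ of order $p$ are bounded by $(14m)^p$.

The function $G$ vanishes to order at least $2b_j$ at $\theta_j=0$ and at $\theta_j=\pi/2$. Let $y_j$ be the distance from $\theta_j^*$ to $\{0,\pi/2\}$. Taylor's theorem gives
$$1\le\frac{(14my_j)^{2b_j}}{(2b_j)!}\le\Big(\frac{7emy_j}{b_j}\Big)^{2b_j}.$$
Hence $y_j\ge s(x_j)/40$.

*Step 2: the sample near the maximum.* Put $\lambda=\sqrt{\log n}$. Partition $[0,\pi/2]^d$ into equal cubes of side between $\lambda/m$ and $2\lambda/m$. Call a cube *admissible* if, on it, the Jacobian $\prod_j\sin2\theta_j$ is at least $80^{-d}\epsilon$ and varies by a factor of at most $2$. Since $y_j\ge s(x_j)/40$ and $s(x_j)\ge\epsilon\gg\lambda/m$, the cube $q$ containing $\theta^*$ is admissible for large $n$.

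Each angle vector $\theta(u_i)$ falls in a given admissible cube with probability at least $80^{-d}B^{-1}C_0\lambda^d/n$. Its conditional density there is at least $1/(2B^2)$ times the uniform density.

Let $p=\lceil C_3\lambda\rceil$, with $C_3=C_3(d)$ chosen in Step 3. We have $\dim\Pi_p\le C_d\lambda^d$ and $\log n\le\lambda^d$, and there are at most $n$ cubes. For $C_0$ large, Chernoff's bound, (F4) and the Borel–Cantelli lemma give the following. Eventually, for every admissible cube and every $T\in\Pi_p$, if $\{T>0\}$ covers at least a quarter of the cube, then $T(\theta(u_i))>0$ for some $\theta(u_i)$ in that cube.

*Step 3: conclusion.* Let $T$ be the Taylor polynomial of $G$ of degree $p$ at $\theta^*$. For $C_3$ large,
$$\|G-T\|_q\le\frac{(28d\lambda)^{p+1}}{(p+1)!}\le\frac14(8d)^{-p}.$$
Since $\|T\|_q\ge1$, the Remez inequality shows that $|T|>\frac12(8d)^{-p}$ on at least half of $q$. Apply Step 2 to one of the polynomials $\pm T-\frac12(8d)^{-p}$. This gives an index $i$ with
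$$|G(\theta(u_i))|\ge\tfrac14(8d)^{-p}=n^{-o(1)}.$$
By (F6), replacing $u_i$ by $\hat u_i$ changes this value by at most $14dm\delta_n$. This is at most a negative power of $n$, because $a<1/2$. Hence $|g(\hat u_i)|\ge1/n$ for large $n$. ∎

**A pointwise bound on the peaks.** Let $f\in\mathcal F$. By Lemma 3.2, eventually $\max_i|f(\hat u_i)|\le Cmn\le n^2$. By Lemma B.4, $|f(x)|\le n^3$ wherever $\prod_js(x_j)\ge\epsilon$.

For arbitrary $x\in[0,1]^d$, put
$$\tau=\tau_\epsilon(x)=\min\Big\{t\ge0:\prod_j\max(s(x_j),t)\ge\epsilon\Big\}\le\epsilon^{1/d},\qquad\sigma_j=\max(s(x_j),\tau).$$
The box $\prod_j[\sigma_j^2,1-\sigma_j^2]$ has sides at least $1/2$, and $|f|\le n^3$ on it. Enlarge its $j$-th side to $[0,1]$ whenever $s(x_j)<\tau$. The enlarged box contains $x$, and Chebyshev's inequality bounds $|f|$ on it by $n^3e^{Cm\tau}$. Thus (6) gives, with $H=H(d)$,
$$f(x)\le H\log n+Cm\,\tau_\epsilon(x).\tag{11}$$

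**Averaging over the rank points.** For $t\ge\delta_n$, (F6) gives $\max(s(u_{ij}),t)\le2\max(s(\hat u_{ij}),t)$. Put $\epsilon'=2^d\epsilon$. Then $\tau_\epsilon(\hat u_i)>t$ implies $\tau_{\epsilon'}(u_i)>t$. Integrating in $t$ and using Hoeffding's inequality, eventually
$$\hat P\tau_\epsilon\le\delta_n+P_n\tau_{\epsilon'}\le C\delta_n+B\int\tau_{\epsilon'}.$$

Let $\eta=1/(2d)$. For $0<t\le1$,
$$|\{\tau_{\epsilon'}>t\}|\le(\epsilon')^{2+\eta}\Big(\int_0^1\max(s(v),t)^{-2-\eta}\,dv\Big)^d\le C\epsilon^{2+\eta}t^{-1/2}.$$
Integrating over $0<t\le(\epsilon')^{1/d}$ gives $\int\tau_{\epsilon'}\le C\epsilon^{2+1/d}$.

By (11), the supremum in (3) is therefore at most
$$Cm\delta_n+Cm\epsilon^{2+1/d}\le o(1)+C\,\frac{m^{2d+2}}{n^{2+1/d}}=o(1)+C\Lambda_n.$$
This proves the upper bound in (2). ∎

### B.7 Proof of Proposition 4.1

Almost surely $\tilde Pf\to Pf$ for every polynomial $f$. The proof of Lemma 3.1 therefore gives $\liminf\tilde D\ge D(P)$.

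Since $\tilde P$ has uniform marginals, it is itself feasible for all $m$ and $k$. Hence $\tilde D\le D(\tilde P)$.

Before the averaging step, the mass of the $i$-th observation eventually lies within $2\delta_n$ of $u_i$. The marginals of $P$ are uniform, so Hoeffding's inequality gives $\max_q|\tilde P(q)-P(q)|=O(\delta_n)$ almost surely, where $q$ ranges over the $K^d$ cubes. By the modulus of continuity of $t\log t$,
$$D(\tilde P)=\sum_qP(q)\log\big(K^dP(q)\big)+O(K^d\delta_n\log n).$$
The sum is at most $D(P)$ by the data processing inequality. The remainder tends to zero because $K^d\le n^{1/3}$. ∎
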